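# A higher order model for image restoration: sharp exponents in several dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dal Maso, Fonseca, Leoni, and Morini proved that in one dimension the regularizing term $\int\psi(|\nabla u|)|\Delta u|^p\,dx$ of Chan, Marquina, and Mulet removes the staircase effect for every $p\ge1$. We study the model in dimension $N\ge2$. In the plane, for continuous weights with the usual decay, staircasing is removed if and only if $p\ge2$. On the $N$-dimensional torus it is removed for every $p>N$. For $p<N$ the relaxed functional is exactly the total variation. In bounded domains of dimension $N\ge3$ the same degeneracy occurs for every $p$, provided that $\psi$ decays fast enough.

## 1. Introduction

A standard way to restore a noisy image $f$ is to minimize the sum of a regularizing energy and a distance from $f$. The best known example is the problem of Rudin, Osher, and Fatemi [11],
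$$\min\Big\{|Du|(\Omega)+\lambda\int_\Omega|u-f|^2\,dx\Big\}.\tag{1.1}$$
Its solutions retain edges, but a small amount of noise can turn a smooth slope into a sequence of steps. To suppress this *staircase effect*, Chan, Marquina, and Mulet [4] added a second order term whose weight is small where the gradient is large. This leads to the functional
$$\mathcal F_p(u):=\int_\Omega|\nabla u|\,dx+\int_\Omega\psi(|\nabla u|)|\Delta u|^p\,dx,\qquad u\in W^{2,p}(\Omega),\tag{1.2}$$
which we extend by $+\infty$ to $L^1(\Omega)$. We denote its lower semicontinuous envelope in $L^1(\Omega)$ by $\overline{\mathcal F}_p$, and by $\mathcal A_\lambda(f)$ the set of solutions of
$$\min\Big\{\overline{\mathcal F}_p(u)+\lambda\int_\Omega|u-f|^2\,dx:\ u\in L^2(\Omega)\Big\}.\tag{1.3}$$

Dal Maso, Fonseca, Leoni, and Morini [5] treated the case where $\Omega$ is an interval and
$$\int_0^{+\infty}\psi(t)^{1/p}\,dt<+\infty .\tag{1.4}$$
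They computed $\overline{\mathcal F}_p$ and excluded staircasing for all $p\ge1$. For $p>1$ their result [5, Theorem 4.8] reads as follows. If $g$ is a $C^1$ image with finite energy and $h_n\rightharpoonup0$ weakly$^*$ in $L^\infty$, then
$$\lim_{\lambda\to\infty}\ \limsup_{n\to\infty}\ \sup_{u\in\mathcal A_\lambda(g+h_n)}\|u-g\|_{C^1(\overline{\Omega'})}=0,\tag{1.5}$$
with $\Omega'=\Omega$. The norm is understood to be $+\infty$ if $u$ is not of class $C^1$. Thus (1.5) includes the statement that, for every large $\lambda$, all reconstructions are $C^1$ once $n$ is large.

An extension to higher dimensions was announced in [5], but to our knowledge none has appeared. We prove two complementary results for $N\ge2$.

(i) Property (1.5) holds for all $g\in C^1(\Omega)\cap W^{2,p}(\Omega)$ and all $\Omega'\Subset\Omega$ if $N=2$ and $p\ge2$, with $\psi$ continuous when $p=2$. On the torus $\mathbb T^N$ it holds globally for every $p>N$. No decay of $\psi$ is required, and it suffices that $h_n\rightharpoonup0$ in $L^q$ for some $q>2$.

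(ii) If $p<N$ and (1.4) holds, then $\overline{\mathcal F}_p$ is the total variation. Problems (1.3) and (1.1) then coincide, and (1.5) fails whenever $\nabla g\not\equiv0$ in $\Omega'$. The same happens for every $p$ in bounded domains of dimension $N\ge3$, if $\psi$ decays like a sufficiently high power.

In particular, the quadratic planar model of [4] lies exactly at the threshold, and it does remove staircasing.

The difficulty in (i) is that the energy controls only the Laplacian, and only where the gradient is bounded. The primitive of $\psi^{1/p}$, on which [5] is based, is no longer useful. We work instead with contact sets of paraboloids and improvement of flatness, as in Savin's theory of small perturbations [12] (see also [6]). We use the sharp form of the Alexandrov–Bakelman–Pucci argument given by the arithmetic–geometric mean inequality (see [2], and [13] for contact sets of almost full measure).

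For $p=N=2$ the energy does not control the gradient, and minimality must be exploited. Our competitors are built by the device of Fonseca and Malý [7]: mollification with a variable radius near a circle selected by a maximal function. Schmidt [14] applied that device to the regularity of relaxed minimizers.

Among related works, Grunau and Gulyak [9] recently constructed functions with Cantor part in the one-dimensional energy space of [5] for all $p>1$. Convex higher order models in several dimensions are studied in [1, 10], and the jump sets of solutions to such models in [3, 15]. These results do not apply to the nonconvex functional (1.2).

Section 2 computes the relaxation for $p<N$. Section 3 deals with $p\ge N$: it describes the degeneracy caused by the boundary when $N\ge3$ and then establishes the compactness results. Section 4 contains the main theorems on the presence (Theorem 4.1) and absence (Theorems 4.3 and 4.7) of staircasing. In the situations of (i) we do not give a formula for $\overline{\mathcal F}_p$ on singular functions. We also leave open the periodic case $p=N\ge3$, and the case $p\ge N\ge3$ in bounded domains with slowly decaying weights.

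## 2. The case $p<N$

### 2.1. Setting

In the whole paper $N\ge2$, and $\Omega$ is either a bounded open subset of $\mathbb R^N$ with Lipschitz boundary or the torus $\mathbb T^N=\mathbb R^N/\mathbb Z^N$. On the torus, balls have radius less than $1/2$, and $\Omega'\Subset\Omega$ allows $\Omega'=\Omega$. The weight $\psi\colon[0,+\infty[\to\,]0,+\infty[$ is a bounded Borel function with
$$\inf_{[0,T]}\psi>0\quad\text{for every }T>0.\tag{2.1}$$
We write
$$\mathcal E(v;A):=\int_A\psi(|\nabla v|)|\Delta v|^p\,dx,\qquad \mathcal F_p(v;A):=\int_A|\nabla v|\,dx+\mathcal E(v;A).$$
The Lebesgue measure of $A$ is $|A|$, and $\|\cdot\|_2$ is the norm of $L^2(\Omega)$. We set $|Du|(\Omega)=+\infty$ if $u\notin BV(\Omega)$.

Lower semicontinuity of the total variation gives $\overline{\mathcal F}_p(u)\ge|Du|(\Omega)$. By compactness in $BV$, it follows that $\mathcal A_\lambda(f)\ne\emptyset$ for all $f\in L^2(\Omega)$ and $\lambda>0$.

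### 2.2. Relaxation

When $p<N$ the Laplacian can be concentrated near finitely many points, where the gradient is very large.

**Theorem 2.1.** *Let $1\le p<N$ and assume that*
$$\liminf_{t\to+\infty}t^{N(p-1)/(N-1)}\psi(t)=0.\tag{2.2}$$
*Then $\overline{\mathcal F}_p(u)=|Du|(\Omega)$ for every $u\in L^1(\Omega)$.*

Condition (1.4) implies (2.2), because it gives $\liminf_{t\to+\infty} t^p\psi(t)=0$ and $N(p-1)/(N-1)<p$.

*Proof.* Every $BV$ function is an $L^1$ limit of $W^{1,1}$ functions with converging total variations. It is therefore enough to prove
$$\overline{\mathcal F}_p(w)\le\int_\Omega|\nabla w|\,dx\tag{2.3}$$
for all $w$ in a dense subset of $W^{1,1}(\Omega)$.

**Step 1: A dense set.** Let $\Gamma$ be the fundamental solution of the Laplacian. If $u\in C_c^\infty(\mathbb R^N)$, then $u=\Gamma*\Delta u$. Partition $\mathbb R^N$ into small cubes $Q_i$ with centers $x_i$, and put $c_i:=\int_{Q_i}\Delta u\,dx$. Translations are continuous in $W^{1,1}_{\rm loc}$, so the finite sums
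$$w=\sum_i c_i\Gamma(\cdot-x_i)$$
converge to $u$ in $W^{1,1}_{\rm loc}$ as the mesh tends to zero. On the torus we use the periodic Green function, add the mean of $u$, and note that $\sum_i c_i=0$.

In both cases $w$ is harmonic outside a finite set, and $w-c_i\Gamma(\cdot-x_i)$ is harmonic near $x_i$. To obtain (2.3) it suffices to remove each pole with an arbitrarily small change in $W^{1,1}$ and an arbitrarily small contribution to $\mathcal E$.

**Step 2: Removal of a pole.** Let the pole be the origin, and write $w=c\Gamma+H$ with $c\ne0$. Take $\eta\in C^\infty_c(B_2)$ with $\eta=1$ on $B_1$, and replace $H$ by $H-\eta(\cdot/r)(H-H(0))$. This creates a Laplacian of size $O(1/r)$ in $B_{2r}\setminus B_r$. The contribution to $\mathcal E$ is $O(r^{N-p})$, and the change in $W^{1,1}$ is $O(r^N)$.

The new function is radial in $B_r$, with radial derivative $\pm a|x|^{1-N}$ for some $a>0$. For $T$ large let $\rho:=(a/T)^{1/(N-1)}<r$, and let $0<\sigma<\rho$. In $B_\rho$ replace the radial derivative by $\pm T\min\{1,|x|/\sigma\}$, keeping the value on $\partial B_\rho$. The resulting function belongs to $W^{2,\infty}(B_r)$, and the change in $W^{1,1}$ is $O(\rho)$. Its energy $\mathcal E$ in $B_\rho$ is at most
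$$C\psi(T)T^p\rho^{N-p}+C\|\psi\|_\infty T^p\sigma^{N-p}
=C'\psi(T)T^{N(p-1)/(N-1)}+C\|\psi\|_\infty T^p\sigma^{N-p}.$$
We conclude by choosing first $r$ small, then $T$ large according to (2.2), and finally $\sigma$ small. ∎

## 3. The case $p\ge N$

### 3.1. Relaxation in bounded domains of dimension $N\ge3$

If $N\ge3$, points can be replaced by lines that leave the domain. This works for every exponent, and it explains why our positive results for $N\ge3$ require boundary conditions.

**Theorem 3.1.** *Let $N\ge3$, let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz open set, and let $p\ge1$. Assume that $\psi(t)\le Ct^{-\alpha}$ for $t\ge1$, where*
$$\alpha>\frac{N(p-1)+1}{N-2}.$$
*Then $\overline{\mathcal F}_p(u)=|Du|(\Omega)$ for every $u\in L^1(\Omega)$.*

*Proof.* Trigonometric polynomials with a large period are dense in $W^{1,1}(\Omega)$, and each of their terms is constant in some direction. Cut off such a term outside the projection of $\overline\Omega$ along that direction, and apply Step 1 of the previous proof in the remaining $N-1$ variables. It follows that the finite sums
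$$w=\sum_i c_i\,\Gamma_{N-1}(\operatorname{dist}(\cdot,L_i))$$
are dense in $W^{1,1}(\Omega)$. Here the $L_i$ are lines, and $\Gamma_{N-1}$ is the radial profile of the fundamental solution in $\mathbb R^{N-1}$. Since $N\ge3$, arbitrarily small translations make the lines pairwise disjoint. We prove (2.3) by removing each singular line.

Choose coordinates $x=(x',x_N)$ in which the line is $\{x'=0\}$, and let $|x_N|\le R$ on $\Omega$. Up to a change of sign, $w=\gamma(|x'|)+H$ near the line, where $H$ is harmonic and $\gamma'(s)=-as^{2-N}$ with $a>0$. Fix $\beta\in\,]0,N-2[$ such that $\alpha\beta>N(p-1)+1$.

Let $\gamma_\rho$ be the $C^1$ function which equals $\gamma$ on $[\rho,+\infty[$ and satisfies $\gamma_\rho'(s)=-a\rho^{1-N}s$ on $[0,\rho]$. Let $\eta$ be smooth and nonincreasing, with $\eta=1$ on $[0,1]$ and $\eta=0$ on $[2,+\infty[$. In the tube $\Omega\cap\{|x'|<2\rho\}$ replace $w$ by the $W^{2,\infty}$ function
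$$w_\rho:=\gamma_\rho(|x'|)+H+\rho^{-\beta}\eta(|x'|/\rho)\,(x_N+R).$$
The change in $W^{1,1}$ is $O(\rho+\rho^{N-2-\beta})$.

For $|x'|\le\rho$ we have $\partial_Nw_\rho\ge\rho^{-\beta}-C$. For $\rho\le|x'|\le2\rho$ the derivative in the direction $x'/|x'|$ is at most $-a(2\rho)^{2-N}+C$. Hence $|\nabla w_\rho|\ge\rho^{-\beta}/2$ in the tube when $\rho$ is small. Moreover $|\Delta w_\rho|\le C\rho^{-N}$. The contribution of the tube to $\mathcal E$ is thus at most $C\rho^{\alpha\beta-Np+N-1}$, which tends to zero. ∎

### 3.2. Pointwise bounds

In the rest of this section $p\ge N$, and $\psi$ is continuous unless otherwise stated. Then $\mathcal F_p$ is continuous on $W^{2,p}(\Omega)$. By the Meyers–Serrin theorem, every $u$ with $\overline{\mathcal F}_p(u)<+\infty$ has a *smooth recovery sequence*, that is, a sequence $v_k\in C^\infty(\Omega)\cap W^{2,p}(\Omega)$ with $v_k\to u$ in $L^1(\Omega)$ and $\mathcal F_p(v_k)\to\overline{\mathcal F}_p(u)$.

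In local statements, "smooth on $D$" means $C^\infty$ in a neighborhood of $\overline D$. The constants $\varepsilon_i(L)$ below may also depend on $N$, $p$, and $\psi$. Note that $r^{p-N}\mathcal E(v;B_r)$ is the energy $\mathcal E$ of $v(r\,\cdot)/r$ in $B_1$.

Suppose that $v$ is smooth, $t>0$, and $I+t\nabla^2v\ge0$ on a $\sigma$-compact set $G$. Then $\det(I+t\nabla^2v)\le(1+t\Delta v/N)^N$ on $G$. The area formula and Minkowski's inequality give
$$|(\mathrm{id}+t\nabla v)(G)|^{1/N}\le|G|^{1/N}+\frac tN\|\Delta v\|_{L^N(G)}.\tag{3.1}$$
As a first consequence, functions with small energy have no thin peaks.

**Lemma 3.2.** *For every $L>0$ there is $\varepsilon_0(L)>0$ with the following property. Let $D\subset B_r(x_0)$ be an open set containing $x_0$, and let $v$ be smooth on $D$. Assume that $r^{p-N}\mathcal E(v;D)\le\varepsilon_0(L)$ and*
$$v\le v(x_0)+Lr\ \text{ in }D,\qquad v<v(x_0)-Lr\ \text{ on }\partial D\cap B_r(x_0).$$
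*Then $|\{x\in D: v(x)\ge v(x_0)-Lr\}|\ge|B_{r/8}|$.*

*Proof.* We may assume that $r=1$, $x_0=0$, and $v(0)=0$. For $|y|\le1/4$ maximize $v(x)-8L|x-y|^2$ over $\overline D$. The maximum is at least $-L/2$, whereas the values on $\partial D$ are less than $-L$. So the compact set $G$ of all these maximum points lies in $D$.

At a maximum point $x$ we have
$$v(x)\ge-L/2,\qquad \nabla v(x)=16L(x-y),\qquad \nabla^2v(x)\le16L\,I.$$
In particular $|\nabla v|\le20L$ on $G$. Inequality (3.1), applied to $-v$ with $t=1/(16L)$, and Hölder's inequality yield
$$|B_{1/4}|^{1/N}\le|G|^{1/N}+\frac CL\Big(\frac{\varepsilon_0(L)}{\min_{[0,20L]}\psi}\Big)^{1/p}.$$
Hence $|G|\ge|B_{1/8}|$ if $\varepsilon_0(L)$ is small. ∎

The next lemma is the source of the alternative between the plane and the torus.

**Lemma 3.3.** (i) *Let $N=2$, let $v$ be smooth on $B_{2R}$, and assume that $R^{p-2}\mathcal E(v;B_{2R})\le\varepsilon_0(1)$. Then*
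$$\sup_{B_R}|v|\le C\Big(R+\frac1{R^2}\int_{B_{2R}}|v|\,dx+\frac1R\int_{B_{2R}}|\nabla v|\,dx\Big).$$

(ii) *Let $v\in C^\infty(\mathbb T^N)$, $r\le1/4$, and $r^{p-N}\mathcal E(v;\mathbb T^N)\le\varepsilon_0(1)$. Then $\sup|v|\le r+Cr^{-N}\|v\|_{L^1}$.*

*Proof.* (i) On every circle
$$\max_{\partial B_\rho}|v|\le\int_{\partial B_\rho}\Big(\frac{|v|}{2\pi\rho}+|\nabla v|\Big)d\mathcal H^1.$$
So for some $\rho\in\,]R,2R[$ the number $M:=\max_{\partial B_\rho}|v|$ satisfies the required bound. Let $x_0$ maximize $v$ on $\overline B_\rho$. If $v(x_0)>M+R$, Lemma 3.2 applies with $L=1$, $r=R$, and $D=B_\rho\cap B_R(x_0)$. It gives $(v(x_0)-R)|B_{R/8}|\le\int_{B_{2R}}|v|\,dx$. The same argument applies to $-v$.

(ii) Apply Lemma 3.2 to $\pm v$, with $L=1$ and $D=B_r(x_0)$, at a global maximum point $x_0$. ∎

**Lemma 3.4.** *Let $g$ be $L$-Lipschitz on $\overline B_{3R}$, and let $v$ be smooth on $B_{3R}$ with $|v-g|\le LR$. Assume that $0<r_0\le R$ and*
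$$r_0^{p-N}\mathcal E(v;B_{r_0}(y))\le\varepsilon_0(2L)\quad\text{for every }y\in B_{2R}.$$
*Then $m:=\sup_{B_R}|v-g|$ satisfies*
$$m^2\min\{m/L,r_0\}^N\le C_N\int_{B_{3R}}|v-g|^2\,dx.$$

*Proof.* By symmetry we may suppose that $m=\sup_{B_R}(v-g)>0$. Let $x_0$ maximize $v-g-L\operatorname{dist}(\cdot,B_R)$ on $\overline B_{3R}$. Then $x_0\in B_{2R}$, $(v-g)(x_0)\ge m$, and $v(x)\le v(x_0)+2L|x-x_0|$ in $B_{3R}$.

Put $r:=\min\{m/(6L),r_0\}$ and apply Lemma 3.2 in $B_r(x_0)$, with $2L$ in place of $L$. We obtain $v-g\ge m-3Lr\ge m/2$ on a set of measure at least $|B_{r/8}|$. ∎

### 3.3. Compactness

The following proposition replaces the Calderón–Zygmund estimate in our blow-up arguments. Its proof rests on the fact that inf-convolution does not increase the $L^p$ norm of the positive part of the Laplacian when $p\ge N$.

**Proposition 3.5.** *Let $z_k$ be smooth on $B_1$, with $|z_k|\le1$. Let $M_k\to+\infty$, and assume that*
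$$\sup_k\int_{B_1\cap\{|\nabla z_k|\le M_k\}}|\Delta z_k|^p\,dx<+\infty .$$
*Then a subsequence converges locally uniformly to some $z\in W^{2,p}_{\rm loc}(B_1)$. Along this subsequence, for every open set $V\subset B_1$,*
$$\int_V|\Delta z|^p\,dx\le\liminf_{k\to\infty}\int_{V\cap\{|\nabla z_k|\le M_k\}}|\Delta z_k|^p\,dx.\tag{3.2}$$

*Proof.* For $v$ smooth on $B_1$ with $|v|\le1$, and for $0<t<1/4$, set
$$Q_tv(y):=\min_{x\in\overline B_1}\Big\{v(x)+\frac{|x-y|^2}{2t}\Big\}.$$
If $y\in B_{1-2\sqrt t}$, every minimum point $x$ satisfies $|x-y|\le2\sqrt t$. Hence $x\in B_1$ and
$$y=T(x):=x+t\nabla v(x),\qquad|\nabla v(x)|\le2/\sqrt t,\qquad\nabla T(x)\ge0.\tag{3.3}$$
For an open set $V\subset B_{1-2\sqrt t}$, let $G_t(V)$ be the $\sigma$-compact set of minimum points corresponding to points $y\in V$.

**Step 1: The Laplacian of $Q_tv$.** The function $Q_tv$ is semiconcave. By Alexandrov's theorem it is twice differentiable almost everywhere, and the singular part of its distributional Laplacian is nonpositive. Thus $\Delta Q_tv\le F$ in distributions, where $F$ is the positive part of the pointwise Laplacian. We claim that
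$$\int_VF^p\,dy\le\int_{G_t(V)}\big((\Delta v)^+\big)^p\,dx.\tag{3.4}$$

By Sard's theorem, almost every $y\in V$ is both a regular value of $T$ and a point of twice differentiability of $Q_tv$. Let $x$ be a minimum point for such a $y$. Then $A:=\nabla T(x)$ is positive definite, and $T$ has a local inverse $S$ with $S(y)=x$. The function
$$\Phi(y'):=v(S(y'))+\frac{|S(y')-y'|^2}{2t}$$
touches $Q_tv$ from above at $y$, and $\nabla\Phi(y')=(y'-S(y'))/t$.

Put $s:=\operatorname{tr}A/N=1+t\Delta v(x)/N$. Since $\operatorname{tr}A^{-1}\ge N/s$,
$$\Delta Q_tv(y)\le\frac{N-\operatorname{tr}A^{-1}}t\le\frac{\Delta v(x)}s .$$
If $F(y)>0$, then $s>1$. Using $\det A\le s^N\le s^p$, we get
$$F(y)^p\le\frac{((\Delta v(x))^+)^p}{\det\nabla T(x)}.$$
Integration in $y$ and the area formula give (3.4).

**Step 2: Approximation in $L^1$.** If $x\in G_t:=G_t(B_{1-2\sqrt t})$, then
$$v(x')\ge v(x)+\nabla v(x)\cdot(x'-x)-\frac{|x'-x|^2}{2t}\quad\text{for all }x'\in\overline B_1 .$$
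It follows that $Q_{t^2}v(x)\ge v(x)-t^2|\nabla v(x)|^2\ge v(x)-4t$. Since $0\le v-Q_{t^2}v\le2$ in $B_1$,
$$\|v-Q_{t^2}v\|_{L^1(B_1)}\le4t|B_1|+2|B_1\setminus G_t|.$$
Take $v=\pm z_k$ and $t=t_k:=2/M_k$. By (3.3), the norms $\|\Delta z_k\|_{L^N(G_{t_k})}$ are bounded. Therefore (3.1) gives $|G_{t_k}|\to|B_1|$. Consequently the functions
$$a_k:=Q_{t_k^2}z_k\le z_k\le b_k:=-Q_{t_k^2}(-z_k)$$
satisfy $\|b_k-a_k\|_{L^1(B_1)}\to0$.

**Step 3: Conclusion.** By Step 1, applied with $t=t_k^2$, there are functions $F_k^\pm\ge0$, bounded in $L^p$, such that $\Delta a_k\le F_k^+$ and $\Delta b_k\ge-F_k^-$ in $B_{1-2t_k}$. Moreover, for $V'\Subset V$ and $k$ large,
$$\int_{V'}\big((F_k^+)^p+(F_k^-)^p\big)\,dx\le\int_{V\cap\{|\nabla z_k|\le M_k\}}|\Delta z_k|^p\,dx.\tag{3.5}$$
For $B_r(x)\subset B_{1-2t_k}$, the mean value inequalities for $a_k$ and $b_k$ give
$$\Big|z_k(x)-\frac1{|B_r|}\int_{B_r(x)}z_k\,dy\Big|\le\frac{\|b_k-a_k\|_{L^1}}{|B_r|}+Cr^{2-N/p}.$$
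For fixed $r$ the averages are equi-Lipschitz in $x$. Hence a subsequence of $z_k$ converges locally uniformly to a function $z$.

We may also assume that $F_k^\pm$, extended by zero, converge weakly in $L^p(B_1)$ to $F^\pm$. Since $a_k,b_k\to z$ in $L^1$, we find $-F^-\le\Delta z\le F^+$. Thus $z\in W^{2,p}_{\rm loc}(B_1)$ by elliptic regularity, and $|\Delta z|^p\le(F^+)^p+(F^-)^p$. Now (3.2) follows from (3.5). ∎

We deduce that flatness propagates to small scales.

**Proposition 3.6.** *There is $\vartheta=\vartheta(N)\in\,]0,1/4]$, and for every $L>0$ there is $\varepsilon_1=\varepsilon_1(L)>0$, with the following property. Let $v$ be smooth on $B_r(x)$ and let $\ell_0$ be affine, with $|\nabla\ell_0|\le L$ and $|v-\ell_0|\le\delta r$ in $B_r(x)$ for some $\delta>0$. Set $r_i:=\vartheta^ir$ and*
$$e_i:=\vartheta^{3i/4}\delta+\frac1{\varepsilon_1}\sum_{m=0}^i\vartheta^{3(i-m)/4}\big(r_m^{p-N}\mathcal E(v;B_{r_m}(x))\big)^{1/p}.\tag{3.6}$$
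*If $\sum_ie_i\le\varepsilon_1$, then there are affine functions $\ell_i$ such that*
$$|v-\ell_i|\le e_ir_i\ \text{ in }B_{r_i}(x),\qquad|\nabla\ell_i-\nabla\ell_0|\le\frac2\vartheta\sum_{m<i}e_m\le1 .$$
*In particular, $|\nabla v(x)|\le L+1$.*

*Proof.* Choose $\vartheta$ so that every harmonic function bounded by $1$ in $B_1$ differs from its tangent plane at $0$ by at most $\vartheta^{7/4}/2$ in $B_\vartheta$.

We claim that the following holds for some $\varepsilon_1\le\vartheta/2$. If $w$ is smooth on $B_1$, $\ell$ is affine, and
$$|\nabla\ell|\le L+1,\qquad 0<e\le\varepsilon_1,\qquad|w-\ell|\le e\ \text{ in }B_1,\qquad\mathcal E(w;B_1)^{1/p}\le\varepsilon_1e,$$
then $|w-\ell'|\le\vartheta^{7/4}e$ in $B_\vartheta$ for some affine $\ell'$.

Otherwise, take a sequence of counterexamples with $\varepsilon_1\to0$. The normalized functions $z=(w-\ell)/e$ satisfy $|z|\le1$ and
$$\int_{B_1\cap\{|\nabla z|\le1/e\}}|\Delta z|^p\,dx\le\frac{\varepsilon_1^p}{\min_{[0,L+2]}\psi}.$$
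By Proposition 3.5 a subsequence converges locally uniformly to a harmonic function. This contradicts the choice of $\vartheta$.

By (3.6) we have $e_{i+1}\ge\vartheta^{3/4}e_i$ and $(r_i^{p-N}\mathcal E(v;B_{r_i}(x)))^{1/p}\le\varepsilon_1e_i$. So the rescaled claim produces $\ell_{i+1}$ from $\ell_i$. Since $|\ell_{i+1}-\ell_i|\le2e_ir_i$ in $B_{r_{i+1}}(x)$, we get $|\nabla\ell_{i+1}-\nabla\ell_i|\le2e_i/\vartheta$, and the induction continues. Finally, $\nabla\ell_i\to\nabla v(x)$ because $e_i\to0$. ∎

We can now extend the $C^1$ convergence result of [5, Proposition 4.6]. From now on, $u_j\to g$ in $C^1_{\rm loc}(\Omega)$ means that for every $\Omega'\Subset\Omega$ the function $u_j$ is $C^1$ on $\overline{\Omega'}$ for $j$ large, and $\|u_j-g\|_{C^1(\overline{\Omega'})}\to0$.

**Theorem 3.7.** *Let $p>N$, and assume that $N=2$ or $\Omega=\mathbb T^N$. Let $\psi$ be a bounded Borel function satisfying (2.1). If $g\in C^1(\Omega)$, $u_j\to g$ in $L^1(\Omega)$, and $\sup_j\overline{\mathcal F}_p(u_j)<+\infty$, then $u_j\to g$ in $C^1_{\rm loc}(\Omega)$.*

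*Proof.* By (2.1), $\psi$ has a positive continuous minorant. Passing to this minorant preserves the hypotheses, so we may assume that $\psi$ is continuous.

**Step 1: Smooth sequences.** Let $v_k\in C^\infty(\Omega)$ satisfy $v_k\to g$ in $L^1(\Omega)$ and $\sup_k\mathcal F_p(v_k)<+\infty$. Since $p>N$, the energy conditions of Lemmas 3.3 and 3.4 hold at small scales, uniformly in $k$. By Lemma 3.3 the sequence is locally bounded, so it converges in $L^2_{\rm loc}$. Given $B_{3R}\Subset\Omega$, we apply Lemma 3.4, choosing first $L$ large and then $r_0$ small. This shows that $v_k\to g$ locally uniformly.

Let $K\subset\Omega$ be compact, and fix $L>\max_K|\nabla g|$. For $x\in K$ let $\ell_0$ be the tangent plane of $g$ at $x$. Given $\delta>0$, we have $|v_k-\ell_0|\le\delta r$ in $B_r(x)$ for all $x\in K$, provided that $r$ is small and $k\ge k(r)$. The numbers (3.6) satisfy
$$\sum_ie_i\le C\big(\delta+\varepsilon_1^{-1}r^{1-N/p}\big).$$
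For $\delta$ and $r$ small, Proposition 3.6 gives $|\nabla v_k|\le L+1$ on $K$ for $k$ large. Hence $\Delta v_k$ is bounded in $L^p_{\rm loc}(\Omega)$, and $v_k$ is bounded in $W^{2,p}_{\rm loc}(\Omega)$.

**Step 2: General sequences.** Let $\{v_{j,k}\}_k$ be a smooth recovery sequence for $u_j$. Step 1 applies to every diagonal sequence $v_{j,k_j}$ with $k_j$ large enough. Therefore, for every $\Omega'\Subset\Omega$,
$$\limsup_{j\to\infty}\ \limsup_{k\to\infty}\|v_{j,k}\|_{W^{2,p}(\Omega')}<+\infty .$$
Thus $u_j$ is bounded in $W^{2,p}(\Omega')$ for $j$ large. We conclude by the compact embedding of $W^{2,p}$ into $C^1$ on balls. ∎

For $p=N=2$ this embedding fails. However, sequences with optimal energy converge locally uniformly and do not concentrate.

**Proposition 3.8.** *Let $p=N=2$ and $g\in C^1(\Omega)\cap W^{2,2}(\Omega)$. Let $v_k\in C^\infty(\Omega)$ satisfy $v_k\to g$ in $L^1(\Omega)$ and $\limsup_k\mathcal F_2(v_k)\le\mathcal F_2(g)$. Then $v_k\to g$ locally uniformly, and $\mathcal E(v_k;\cdot)\rightharpoonup\mathcal E(g;\cdot)$ weakly$^*$ as measures in $\Omega$.*

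*Proof.* We use the blow-up method of [8]. It suffices to argue along subsequences, so we assume that $\mathcal E(v_k;\cdot)\rightharpoonup\mu$ and $|\nabla v_k|\,dx\rightharpoonup\nu$. Almost every $x_0\in\Omega$ is an $L^2$ Lebesgue point of $\nabla^2g$ at which
$$\nu(\overline B_r)=O(r^2),\qquad\frac{\mu(\overline B_r)}{\pi r^2}\to\Theta:=\frac{d\mu}{dx}(x_0)<+\infty .$$
Fix such a point, and let all balls be centered at it.

Apply Lemma 3.3(i) to $v_k-g(x_0)$ in $B_{6R}$. We find $L$, independent of $R$, such that for every small $R$ the function $g$ is $L$-Lipschitz on $\overline B_{3R}$ and $|v_k-g|\le LR$ there for $k\ge k(R)$. Choose $R$ so small that also $\mu(\overline B_{3R})<\varepsilon_0(2L)$. By Lemma 3.4, $v_k\to g$ uniformly in $B_R$.

Let $P(y):=\frac12\nabla^2g(x_0)y\cdot y$. By the Poincaré inequality and the embedding $W^{2,2}(B_1)\subset C(\overline B_1)$, there are affine functions $\ell_r$ such that $r^{-2}(g-\ell_r)(x_0+ry)\to P(y)$ uniformly for $|y|\le1$. Necessarily $\nabla\ell_r\to\nabla g(x_0)$. Take $r_j\to0$. If $k_j$ is large enough, the functions
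$$z_j(y):=r_j^{-2}(v_{k_j}-\ell_{r_j})(x_0+r_jy)$$
converge uniformly to $P$, and
$$\limsup_{j\to\infty}\int_{\{|y|<1\}}\psi(|\nabla\ell_{r_j}+r_j\nabla z_j|)|\Delta z_j|^2\,dy\le\pi\Theta .$$
Proposition 3.5, applied to a fixed multiple of $z_j$ with $M_j=r_j^{-1/2}$, gives $\psi(|\nabla g(x_0)|)|\Delta g(x_0)|^2\le\Theta$.

We have shown that $\mu\ge\mathcal E(g;\cdot)$. On the other hand, the hypothesis and the lower semicontinuity of the total variation give $\mu(\Omega)\le\mathcal E(g;\Omega)$. So $\mu=\mathcal E(g;\cdot)$.

This measure has no atoms. Hence, on compact sets, the energy conditions of Lemmas 3.3(i) and 3.4 hold at every sufficiently small fixed scale for $k$ large. Local uniform convergence follows as in Step 1 of the preceding proof. ∎

## 4. The staircase effect

### 4.1. Occurrence of the staircase effect

When the relaxation degenerates, arbitrarily small noise makes every image staircase. This follows from the well-known fact that subgradients of the total variation are preserved by monotone changes of contrast. A one-dimensional example of staircasing is given in [5, Theorem 4.3].

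**Theorem 4.1.** *Assume the hypotheses of Theorem 2.1 or of Theorem 3.1. For every $g\in L^2(\Omega)$, $\lambda>0$, and $n\ge1$ there is $h_n$, with $\|h_n\|_\infty\le1/n$, such that $\mathcal A_\lambda(g+h_n)$ consists of a single function, whose values lie in $\frac1n\mathbb Z$. In particular, for $g\in C^1(\Omega)$ with $\nabla g\not\equiv0$ in $\Omega'$, property (1.5) fails for some sequence $h_n$ converging uniformly to zero.*

*Proof.* Problem (1.3) is now the strictly convex problem (1.1). Its solution $u$ with datum $g$ is characterized by the following condition on $\zeta:=2\lambda(g-u)$:
$$\int_\Omega\zeta w\,dx\le|Dw|(\Omega)\quad\text{for all }w\in L^2(\Omega),\ \text{ with equality for }w=u.\tag{4.1}$$
For $s\in\,]0,1[$ put $u^s:=\frac1n\lfloor nu+s\rfloor$. Then $\int_0^1u^s\,ds=u$, and the coarea formula gives $\int_0^1|Du^s|(\Omega)\,ds=|Du|(\Omega)$. So equality holds in (4.1) for $w=u^s$, for almost every $s$. For such an $s$, the function $u^s$ is the solution with datum $g+h_n$, where $h_n:=u^s-u$.

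A function with values in $\frac1n\mathbb Z$ has $C^1$ distance at least $\sup_{\Omega'}|\nabla g|$ from $g$. To violate (1.5), construct $h_n$ with $\lambda=\lambda(n)$, where $\lambda(n)$ takes every positive integer value infinitely often. ∎

### 4.2. Absence of the staircase effect: The case $p>N$

From now on the noise satisfies
$$h_n\rightharpoonup0\quad\text{weakly in }L^q(\Omega)\text{ for some }q\in\,]2,+\infty[.\tag{4.2}$$
This includes weak$^*$ convergence in $L^\infty(\Omega)$. The following lemma adapts the diagonal argument in the proofs of [5, Theorems 4.5 and 4.8].

**Lemma 4.2.** *Let $g\in C^1(\Omega)\cap L^2(\Omega)$ with $\overline{\mathcal F}_p(g)<+\infty$, and assume (4.2). Suppose that (1.5) fails for some $\Omega'\Subset\Omega$. Then there are $\lambda_j\to+\infty$, $f_j\in L^2(\Omega)$, $u_j\in\mathcal A_{\lambda_j}(f_j)$, and $\bar u_j\in\mathcal A_{\lambda_j}(g)$ such that*
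$$\inf_j\|u_j-g\|_{C^1(\overline{\Omega'})}>0,\tag{4.3}$$
$$\overline{\mathcal F}_p(u_j)\to\overline{\mathcal F}_p(g),\qquad\overline{\mathcal F}_p(\bar u_j)\to\overline{\mathcal F}_p(g),\tag{4.4}$$
$$\lambda_j\|\bar u_j-g\|_2^2\to0,\qquad\big(\lambda_j^{1/2}+\lambda_j\|u_j-f_j\|_2\big)\|u_j-\bar u_j\|_2\to0.\tag{4.5}$$

*Proof.* There are $\eta>0$ and $\lambda_j\to+\infty$ such that, for every $j$ and infinitely many $n$, some $u_{j,n}\in\mathcal A_{\lambda_j}(g+h_n)$ satisfies $\|u_{j,n}-g\|_{C^1(\overline{\Omega'})}\ge\eta$.

Fix $j$. Comparison with $0$ shows that $\{u_{j,n}\}_n$ is bounded in $BV(\Omega)\cap L^2(\Omega)$. Since the conjugate exponent $q'$ is less than $2$, a subsequence converges to some $\bar u_j$ weakly in $L^2$ and strongly in $L^{q'}$. In particular $\int_\Omega(u_{j,n}-w)h_n\,dx\to0$ for every $w\in L^2(\Omega)$. Expanding the squares in the minimality inequality, we obtain
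$$\limsup_{n\to\infty}\big(\overline{\mathcal F}_p(u_{j,n})+\lambda_j\|u_{j,n}-g\|_2^2\big)\le\overline{\mathcal F}_p(w)+\lambda_j\|w-g\|_2^2 .$$
By lower semicontinuity $\bar u_j\in\mathcal A_{\lambda_j}(g)$. The choice $w=\bar u_j$ then shows that both terms converge separately. Thus $\overline{\mathcal F}_p(u_{j,n})\to\overline{\mathcal F}_p(\bar u_j)$ and $u_{j,n}\to\bar u_j$ strongly in $L^2$.

Next, $\overline{\mathcal F}_p(\bar u_j)+\lambda_j\|\bar u_j-g\|_2^2\le\overline{\mathcal F}_p(g)$. So $\bar u_j\to g$ in $L^2$, and lower semicontinuity gives $\overline{\mathcal F}_p(\bar u_j)\to\overline{\mathcal F}_p(g)$ and $\lambda_j\|\bar u_j-g\|_2^2\to0$.

For fixed $j$, the norms $\|u_{j,n}-g-h_n\|_2$ are bounded in $n$. It therefore suffices to take $u_j:=u_{j,n_j}$ and $f_j:=g+h_{n_j}$ with $n_j$ large. ∎

**Theorem 4.3.** *Let $p>N$, and assume that $N=2$ or $\Omega=\mathbb T^N$. Let $\psi$ be a bounded Borel function satisfying (2.1), let $g\in W^{2,p}(\Omega)$, and assume (4.2). Then (1.5) holds for every $\Omega'\Subset\Omega$.*

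*Proof.* Since $p>N$, we have $g\in C^1(\Omega)$. If (1.5) failed, the functions $u_j$ of Lemma 4.2 would converge to $g$ in $L^2(\Omega)$ with bounded relaxed energy. Theorem 3.7 would then contradict (4.3). ∎

**Remark 4.4.** Let $\Omega=\,]0,1/2[^N$ and $p>N$, and restrict $\mathcal F_p$ to functions with zero normal derivative before relaxing. The even periodic extensions of these functions belong to $W^{2,p}(\mathbb T^N)$, so Theorem 3.7 applies to them. For $g$ in this class, the same proof gives (1.5) with $\Omega'=\Omega$, in every dimension.

### 4.3. Absence of the staircase effect: The case $p=N=2$

In this subsection $p=N=2$ and $\psi$ is continuous. Let $v$ be smooth on a disk $B$ of radius $r$, and let $\sigma\ge0$. We call $v$ *$\sigma$-minimal in $B$* if
$$\mathcal F_2(v;B)\le\mathcal F_2(w;B)+\sigma$$
for every $w\in W^{2,2}(B)$ such that $w-v$ has compact support in $B$ and $|w-v|\le r$.

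The main step is a decay estimate. A direct cut-off argument is not available, because a cut-off may reduce the gradient at points where $\Delta v$ is large. We first remove the large gradients near a suitable circle.

**Proposition 4.5.** *There is an absolute constant $\kappa\in\,]0,1/8]$, and for every $L>0$ there is $\varepsilon_2=\varepsilon_2(L)\in\,]0,1]$, with the following property. Let $v$ be $\sigma$-minimal in $B_r$, let $\ell$ be affine with $|\nabla\ell|\le L$, and let $0<\delta\le\varepsilon_2$. If*
$$|v-\ell|\le\delta r\ \text{ in }B_r,\qquad\mathcal E(v;B_r)\le\delta^2,\qquad\sigma+r^2\le\varepsilon_2\delta^2,$$
*then there is an affine function $\ell'$ such that*
$$|v-\ell'|\le\kappa^{3/2}\delta r\ \text{ in }B_{\kappa r},\qquad\mathcal E(v;B_{\kappa r})\le\kappa\delta^2 .$$

*Proof.* The constant $\kappa$ is chosen in Step 4. Suppose that there are counterexamples $v_j,\ell_j,r_j,\sigma_j,\delta_j$ with $\delta_j\to0$ and $(\sigma_j+r_j^2)/\delta_j^2\to0$. In Steps 1–3 the constants $C$ depend only on $L$ and $\psi$, and we pass to subsequences freely.

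**Step 1: Blow-up.** We may assume that $\xi_j:=\nabla\ell_j\to\xi$. Put $\psi_0:=\psi(|\xi|)$, and define on $B_1$
$$z_j(y):=\frac{(v_j-\ell_j)(r_jy)}{\delta_jr_j},\qquad\mu_j:=\psi(|\xi_j+\delta_j\nabla z_j|)|\Delta z_j|^2\,dy .$$
Then $|z_j|\le1$ and $\mu_j(A)=\delta_j^{-2}\mathcal E(v_j;r_jA)$. In particular $\mu_j(B_1)\le1$. By Proposition 3.5 with $M_j=\delta_j^{-1/2}$, the functions $z_j$ converge locally uniformly to some $z\in W^{2,2}_{\rm loc}(B_1)$, and
$$\psi_0\int_V|\Delta z|^2\,dy\le\liminf_{j\to\infty}\mu_j(V)\quad\text{for every open }V\subset B_1.\tag{4.6}$$

**Step 2: Choice of a circle.** Apply the weak type maximal inequality to the image of $\mu_j$ under $y\mapsto|y|$. We find $\rho_j\in[1/2,3/4]$ such that
$$\mu_j\big(\{\,||y|-\rho_j|<t\,\}\big)\le Ct\quad\text{for all }t>0 .$$
We may assume that $\rho_j\to\rho$. Let $S_j:=\partial B_{\rho_j}$. For $t\le1/4$ we obtain, using Fubini's theorem for the second inequality,
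$$\sup_{x\in S_j}\mu_j(B_t(x))\le Ct,\qquad\int_{S_j}\mu_j(B_t(x))\,d\mathcal H^1(x)\le Ct^2.\tag{4.7}$$

For $x\in S_j$ we use Proposition 3.6 for the function $\xi_j\cdot y+\delta_jz_j(y)$ in $B_{1/4}(x)$, with $\ell_0(y)=\xi_j\cdot y$ and $\delta=4\delta_j$. The numbers (3.6) are $\delta_j\hat e_i(x)$, where
$$\hat e_i(x)=4\vartheta^{3i/4}+\frac1{\varepsilon_1}\sum_{m=0}^i\vartheta^{3(i-m)/4}\mu_j\big(B_{\vartheta^m/4}(x)\big)^{1/2}.$$
By (4.7) and Minkowski's inequality,
$$\hat e_i(x)\le C\vartheta^{i/2},\qquad\|\hat e_i\|_{L^2(S_j)}\le C\vartheta^{3i/4}.$$
Since $\delta_j\to0$, the smallness condition of Proposition 3.6 holds for all $x\in S_j$ when $j$ is large.

For $\vartheta^{i+1}/4<t\le\vartheta^i/4$ put $\omega_j(x,t):=\vartheta^i\hat e_i(x)/4$. We obtain affine functions $\ell_{x,t}$, depending also on $j$, such that
$$|z_j-\ell_{x,t}|\le\omega_j(x,t)\le Ct^{3/2}\ \text{ in }B_t(x),\qquad|\nabla\ell_{x,t}|\le C,\qquad\int_{S_j}\omega_j(x,t)^2\,d\mathcal H^1\le Ct^{7/2}.\tag{4.8}$$

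**Step 3: A competitor.** Fix $\tau\in\,]0,1/16[$. Let $d(y):=\rho_j-|y|$ and $A_j:=\{0<d<2\tau\}$. Take an even mollifier $\phi\in C_c^\infty(B_1)$, and define on $\overline{A_j}$
$$\tilde z_j(y):=\int z_j(y+d(y)\zeta)\,\phi(\zeta)\,d\zeta .$$
This function is smooth up to $S_j$, and $|\tilde z_j|\le1$. Since $\phi$ is even, the operation preserves affine functions, and $\tilde z_j=z_j$ and $\nabla\tilde z_j=\nabla z_j$ on $S_j$.

For $m\le2$, the derivatives of order $m$ in $y$ of the kernel $d(y)^{-2}\phi((\zeta-y)/d(y))$ are bounded by $Cd(y)^{-2-m}$. Hence, for every affine $\ell$,
$$|\nabla^m(\tilde z_j-\ell)(y)|\le Cd(y)^{-m}\sup_{B_{d(y)}(y)}|z_j-\ell|,\qquad m=0,1,2 .$$
Choose $\ell=\ell_{x,2d(y)}$ with $x=\rho_jy/|y|$, and note that $B_{d(y)}(y)\subset B_{2d(y)}(x)$. From (4.8) we get $|\nabla\tilde z_j|\le C$ in $A_j$ and
$$\int_{A_j}\big(|\nabla^2\tilde z_j|^2+d^{-4}|\tilde z_j-z_j|^2\big)\,dy\le C\int_0^{2\tau}t^{-1/2}\,dt\le C\tau^{1/2}.\tag{4.9}$$

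Let $\chi_j$ be a radial cut-off, equal to $1$ where $d\le\tau$ and to $0$ where $d\ge2\tau$, with $|\nabla^m\chi_j|\le C\tau^{-m}$. For $\varphi\in C_c^\infty(B_{1/4})$ define
$$w_j:=\begin{cases}z+\varphi+\chi_j(\tilde z_j-z)&\text{in }B_{\rho_j},\\ z_j&\text{in }B_1\setminus B_{\rho_j}.\end{cases}$$
The values and the gradients match on $S_j$, so $w_j\in W^{2,2}(B_1)$.

The mixed term in $\Delta w_j$ involves only the radial derivative of $\tilde z_j-z$. The one-dimensional interpolation inequality along radii therefore gives
$$\int_{A_j}|\Delta w_j|^2\,dy\le C\int_{A_j}\big(|\nabla^2z|^2+|\nabla^2\tilde z_j|^2+\tau^{-4}|\tilde z_j-z|^2\big)\,dy .$$
By (4.9) and the uniform convergence of $z_j$ on $\overline B_{3/4}$,
$$\lim_{\tau\to0}\ \limsup_{j\to\infty}\int_{A_j}|\Delta w_j|^2\,dy=0.\tag{4.10}$$

For fixed $\tau$ and $\varphi$, the functions $w_j$ are uniformly bounded, and so are the integrals $\int_{B_{\rho_j}}|\nabla w_j|\,dy$. Thus $\ell_j+\delta_jr_jw_j(\cdot/r_j)$ is an admissible competitor for $v_j$ when $j$ is large. We obtain
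$$\mu_j(B_{\rho_j})\le\int_{B_{\rho_j}}\psi(|\xi_j+\delta_j\nabla w_j|)|\Delta w_j|^2\,dy+\frac{r_j^2}{\delta_j^2}\int_{B_{\rho_j}}|\xi_j+\delta_j\nabla w_j|\,dy+\frac{\sigma_j}{\delta_j^2}.$$
The last two terms tend to zero. On $B_{\rho_j}\setminus A_j$ we have $w_j=z+\varphi$, and dominated convergence applies. On $A_j$ we use (4.10) and the boundedness of $\psi$. Letting $j\to\infty$ and then $\tau\to0$, we arrive at
$$\limsup_{j\to\infty}\mu_j(B_{\rho_j})\le\psi_0\int_{B_\rho}|\Delta(z+\varphi)|^2\,dy.\tag{4.11}$$

**Step 4: Conclusion.** Use (4.6) with $V=B_{\rho'}$ and let $\rho'\uparrow\rho$. Together with (4.11), this gives
$$\int_{B_\rho}|\Delta z|^2\,dy\le\int_{B_\rho}|\Delta(z+\varphi)|^2\,dy\quad\text{for all }\varphi\in C_c^\infty(B_{1/4}).$$
So $z$ is biharmonic in $B_{1/4}$. We know that $|z|\le1$ and $\psi_0\int_{B_1}|\Delta z|^2\,dy\le1$. Interior estimates for $z$ and for the harmonic function $\Delta z$ give an absolute constant $C_0$ such that
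$$|\nabla^2z|\le C_0,\qquad\psi_0|\Delta z|^2\le C_0\qquad\text{in }B_{1/8}.$$
Choose $\kappa\le1/8$ with $\pi C_0\kappa^{1/2}\le1/2$. Then $z$ differs from its tangent plane at $0$ by at most $\kappa^{3/2}/2$ in $B_\kappa$.

Finally, take $\varphi=0$ in (4.11), subtract (4.6) with $V=B_{\rho'}\setminus\overline B_\kappa$, and let $\rho'\uparrow\rho$. We get
$$\limsup_{j\to\infty}\mu_j(B_\kappa)\le\psi_0\int_{B_\kappa}|\Delta z|^2\,dy\le\pi C_0\kappa^2\le\kappa/2 .$$
Hence $v_j$ satisfies both conclusions for $j$ large, a contradiction. ∎

We now apply the decay estimate to recovery sequences of minimizers. Since $\lambda\to+\infty$ in (1.5), the iteration has to start at a scale that depends on $\lambda$.

**Proposition 4.6.** *Let $g\in C^1(\Omega)\cap W^{2,2}(\Omega)$, $\lambda_j\to+\infty$, $f_j\in L^2(\Omega)$, and $u_j\in\mathcal A_{\lambda_j}(f_j)$. Assume that $u_j\to g$ in $L^1(\Omega)$ and $\limsup_j\overline{\mathcal F}_2(u_j)\le\mathcal F_2(g)$. Set*
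$$\Lambda_j:=\lambda_j^{1/2}+\lambda_j\|u_j-f_j\|_2 .$$
*If there are $g_j\in L^2(\Omega)$ with $g_j\to g$ in $C^1_{\rm loc}(\Omega)$ and $\Lambda_j\|u_j-g_j\|_2\to0$, then $u_j\to g$ in $C^1_{\rm loc}(\Omega)$.*

*Proof.* We may assume that $\Lambda_j\ge1$. Let $\{v_{j,k}\}_k$ be a smooth recovery sequence for $u_j$.

**Step 1: Almost minimality.** Fix $j$ and a disk $B\Subset\Omega$ of radius $r$, with $\Lambda_jr^2\le1$. We claim that $v_{j,k}$ is $8\Lambda_jr^2$-minimal in $B$ for $k$ large.

If not, for infinitely many $k$ there is $w_k\in W^{2,2}(\Omega)$ with $w_k=v_{j,k}$ outside $B$, $|w_k-v_{j,k}|\le r$, and
$$\mathcal F_2(w_k)\le\mathcal F_2(v_{j,k})-8\Lambda_jr^2 .$$
A subsequence converges in $L^1$ to a function $w$ satisfying $\overline{\mathcal F}_2(w)\le\overline{\mathcal F}_2(u_j)-8\Lambda_jr^2$ and $\|w-u_j\|_2\le\sqrt\pi\,r^2$. But
$$\lambda_j\big(\|w-f_j\|_2^2-\|u_j-f_j\|_2^2\big)\le\pi\lambda_jr^4+2\sqrt\pi\,r^2\lambda_j\|u_j-f_j\|_2\le7\Lambda_jr^2 .$$
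This contradicts the minimality of $u_j$.

**Step 2: The initial scale.** Fix a disk $B_{3R}\Subset\Omega$, and set
$$L:=2+\sup_{B_{3R}}|\nabla g|,\qquad C_1:=\frac2\kappa\sum_{i\ge0}\kappa^{i/2}.$$
Let $0<\delta\le\min\{\varepsilon_2(L),1/C_1\}$, and define $s_j>0$ by
$$9\Lambda_js_j^2=\varepsilon_2(L)\,\delta^2 .$$
Then $s_j\to0$. For $j$ large we have $|\nabla g_j|\le L-1$ in $B_{3R}$.

Choose $r_0\le R/2$ such that $\mathcal E(g;B_{2r_0}(y))<\min\{\delta^2,\varepsilon_0(2L)\}$ for all $y\in\overline B_{2R}$. For $j$ large and $k\ge k(j)$,
$$|v_{j,k}-g_j|\le Lr_0\ \text{ in }B_{3R},\qquad\sup_{y\in B_{2R}}\mathcal E(v_{j,k};B_{r_0}(y))\le\min\{\delta^2,\varepsilon_0(2L)\}.\tag{4.12}$$
Indeed, otherwise a diagonal sequence $v_{j,k_j}$ would contradict Proposition 3.8.

By (4.12), $v_{j,k}\to u_j$ in $L^2(B_{3R})$ as $k\to\infty$, and Lemma 3.4 applies to $v_{j,k}$ and $g_j$. It yields
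$$\limsup_{k\to\infty}\ \sup_{B_R}|v_{j,k}-g_j|^4\le CL^2\|u_j-g_j\|_2^2=o(\Lambda_j^{-2})=o(s_j^4).$$
For $x\in B_{R/2}$ let $\ell_0$ be the tangent plane of $g_j$ at $x$. Since $g_j\to g$ in $C^1(\overline B_R)$, we conclude that for $j$ large, $k\ge k(j)$, and all $x\in B_{R/2}$,
$$|v_{j,k}-\ell_0|\le\delta s_j\ \text{ in }B_{s_j}(x),\qquad\mathcal E(v_{j,k};B_{s_j}(x))\le\delta^2.\tag{4.13}$$

**Step 3: Iteration.** Fix such a $j$, a point $x\in B_{R/2}$, and an integer $I\ge1$. By Step 1, for $k$ large the function $v_{j,k}$ is $\sigma_i$-minimal in $B_{\kappa^is_j}(x)$ for $i=0,\dots,I$, where $\sigma_i:=8\Lambda_j(\kappa^is_j)^2$. Moreover
$$\sigma_i+(\kappa^is_j)^2\le9\Lambda_j\kappa^{2i}s_j^2\le\varepsilon_2(L)(\kappa^{i/2}\delta)^2 .$$
Starting from (4.13), we apply Proposition 4.5 successively, with $\kappa^is_j$ and $\kappa^{i/2}\delta$ in place of $r$ and $\delta$. At step $i$ the slope changes by at most $2\kappa^{i/2}\delta/\kappa$. All slopes therefore stay within $C_1\delta\le1$ of $\nabla g_j(x)$, and so they are bounded by $L$.

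Letting $k\to\infty$ along a subsequence, we find an affine function $\ell_I$ such that
$$|u_j-\ell_I|\le\kappa^{3I/2}\delta s_j\ \text{ a.e. in }B_{\kappa^Is_j}(x),\qquad|\nabla\ell_I-\nabla g_j(x)|\le C_1\delta .$$
This holds for all $I$ and all $x\in B_{R/2}$. By Campanato's characterization of Hölder spaces, $u_j\in C^{1,1/2}_{\rm loc}(B_{R/2})$, and $\nabla\ell_I\to\nabla u_j(x)$ as $I\to\infty$. Together with (4.13), this gives
$$|u_j-g_j|\le\delta s_j,\qquad|\nabla u_j-\nabla g_j|\le C_1\delta\qquad\text{in }B_{R/2}$$
for $j$ large. Since $\delta$ is arbitrarily small, a covering argument completes the proof. ∎

We can now prove the main result for the critical exponent.

**Theorem 4.7.** *Let $p=N=2$, and let $\psi$ be bounded, continuous, and positive. Let $g\in C^1(\Omega)\cap W^{2,2}(\Omega)$, and assume (4.2). Then (1.5) holds for every $\Omega'\Subset\Omega$.*

*Proof.* Suppose that (1.5) fails, and take $u_j$, $\bar u_j$, and $f_j$ from Lemma 4.2. Both $u_j$ and $\bar u_j$ converge to $g$ in $L^2(\Omega)$. By (4.4), their relaxed energies converge to $\overline{\mathcal F}_2(g)\le\mathcal F_2(g)$.

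We first apply Proposition 4.6 to $\bar u_j$, with datum $g$ and $g_j=g$. This is possible because, by (4.5),
$$\lambda_j^{1/2}\|\bar u_j-g\|_2+\lambda_j\|\bar u_j-g\|_2^2\to0 .$$
Thus $\bar u_j\to g$ in $C^1_{\rm loc}(\Omega)$.

We then apply the same proposition to $u_j$, with datum $f_j$ and $g_j=\bar u_j$. The required condition is the second limit in (4.5). We obtain $u_j\to g$ in $C^1_{\rm loc}(\Omega)$, which contradicts (4.3). ∎

Theorems 4.1, 4.3, and 4.7 together determine the exact range of exponents in the plane.

**Corollary 4.8.** *Let $N=2$ and $p\ge1$, and let $\psi$ be a bounded, continuous, positive function satisfying (1.4). Then (1.5) holds for every $g\in C^1(\Omega)\cap W^{2,p}(\Omega)$, every $\Omega'\Subset\Omega$, and every sequence $h_n\rightharpoonup0$ weakly$^*$ in $L^\infty(\Omega)$ if and only if $p\ge2$.*
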